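# Distributionally Robust Pareto Frontiers: From Polynomial to Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When several black-box objectives share a context whose distribution may shift, each design has a set of possible outcomes, and the natural goal is to find all *robust efficient* designs. Scalarization methods find some of them, but it has not been known how many designs a complete answer needs. Without robustness, $O(\varepsilon^{-(K-1)})$ designs approximate any Pareto frontier with $K$ objectives to accuracy $\varepsilon$. We show that under distributional robustness the worst-case number is $\exp(\varepsilon^{-\theta+o(1)})$, and we determine $\theta$ for every $K\ge2$ and every fixed radius. It equals $\frac{K-1}{2}$ for total variation, $\frac{2(K-1)}{K+2}$ for CVaR, $\max\{\frac{2(K-1)}{K+4},\frac{2(K-2)}{K+2}\}$ for $\chi^2$, and $\max\{\frac{K-1}{4},\frac{K-2}{2}\}$ for KL. We also determine it for all Cressie–Read divergences between $\chi^2$ and KL. Consequently, a method that returns $T$ designs can approximate the frontier only at a logarithmic rate in $T$, even with two objectives. In contrast, a method that recommends unevaluated designs can recover an exponentially large frontier from polynomially many evaluations.

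## 1 Introduction

Multi-Objective Bayesian Optimization (MOBO) uses a small number of expensive evaluations to produce a list of designs, from which a decision maker chooses later (Paria et al., 2020). This relies on the existence of a short list that serves every preference. For $K$ bounded objectives, some $O(\varepsilon^{-(K-1)})$ designs always dominate all others up to error $\varepsilon$, however large the design space is (Papadimitriou & Yannakakis, 2000).

In many applications the objectives also depend on a random context whose distribution changes at deployment. Distributionally Robust Optimization (DRO) accounts for this by considering every distribution in an uncertainty set. Recently, the DRMOBO paper (Anonymous) formulated MOBO with a shared context and a $\varphi$-divergence ball of fixed radius, with the goal of finding robust efficient solutions (Ehrgott et al., 2014). It proves sublinear regret for random linear scalarizations and notes that they need not enumerate these solutions. This leaves open what a complete enumeration would require.

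In this paper, we answer that question. Our contributions are as follows:

- We determine the exponent governing the worst-case size of an approximate robust frontier for TV, CVaR, KL, and the Cressie–Read divergences of order $1<k\le2$, for every number of objectives (Theorem 1). The size is exponential in a power of $1/\varepsilon$ already for $K=2$. The power depends on the divergence but not on the radius. For $\chi^2$ it has a phase transition at six objectives.

- We show that this obstruction applies to every scalarization scheme (Corollary 1). For TV, it persists for affine objectives on a polytope (Proposition 1).

- We separate the number of evaluations from the number of recommendations. A simple algorithm recovers the whole frontier at the usual information-gain rate (Theorem 2). On some instances it uses exponentially fewer evaluations than any method that recommends only evaluated designs.

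### 1.1 Related Work

Small approximate Pareto sets are a standard tool in deterministic optimization (Papadimitriou & Yannakakis, 2000; Bazgan et al., 2024). For set-based robust efficiency, earlier work studies scalarizations and reformulations (Ehrgott et al., 2014; Bokrantz & Fredriksson, 2017; Eichfelder & Quintana, 2024; Tu et al., 2024), and it is known that weighted sums can miss solutions. Inatsu et al. (2024) apply a risk measure to each objective separately, which gives an ordinary Pareto problem. We are not aware of earlier sharp size bounds for a shared context. Table 1 summarizes the comparison.

| Robustness | Worst-case number of designs | $K=2$ |
|---|---|---|
| None, or one objective at a time | $O(\varepsilon^{-(K-1)})$ | $O(1/\varepsilon)$ |
| **TV** | $\theta=\frac{K-1}{2}$ | $\theta=1/2$ |
| **CVaR** | $\theta=\frac{2(K-1)}{K+2}$ | $\theta=1/2$ |
| **$\chi^2$** | $\theta=\max\{\frac{2(K-1)}{K+4},\frac{2(K-2)}{K+2}\}$ | $\theta=1/3$ |
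| **KL** | $\theta=\max\{\frac{K-1}{4},\frac{K-2}{2}\}$ | $\theta=1/4$ |

Table 1: Size of an $\varepsilon$-approximate frontier. In the bold rows, which are proved here, the size is $\exp(\varepsilon^{-\theta+o(1)})$.

Our analysis builds on convex approximation. The exponent $(K-1)/2$ is that of the metric entropy of convex bodies (Dudley, 1974; Bronshtein, 1976), and our TV result adapts those arguments. The outcome sets for CVaR are zonoid trimmed regions (Koshevoy & Mosler, 1997). The exponent $2(K-1)/(K+2p)$ appears in zonoid approximation for $p=1$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023) and in $\ell_p$ subspace sketches (Li et al., 2023). From these works we take the idea of combining sampling with exact polynomial corrections.

Those results do not determine our exponents, because a robust value also involves minimizing over a dual variable. Treating that variable as an extra coordinate gives only $2K/(K+3)$ for CVaR (Li et al., 2023). Moreover, robust values are one-sided, which creates a second regime. An $\ell_2$ subspace sketch needs $O(1)$ numbers, whereas the $\chi^2$ exponent is positive.

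## 2 Preliminaries

### 2.1 Gaussian Process

Let $\mathcal X$ be a design space, $\mathcal C$ a finite context set, and $P$ a known distribution with full support on $\mathcal C$. The objectives are $\boldsymbol f=(f_1,\dots,f_K):\mathcal X\times\mathcal C\to\mathbb R^K$. At time $t$ the learner selects $x_t$, then observes $c_t\sim P$ and each $f_i(x_t,c_t)$ with independent $\mathcal N(0,\sigma_f^2)$ noise. Each objective has a zero-mean Gaussian process (GP) model with kernel bounded by $1$. We write $\mu_t^i$ and $\sigma_t^i$ for its posterior mean and standard deviation, and $\gamma_T^i$ for its maximum information gain. Theorem 1 does not use this model.

### 2.2 Distributionally Robust Optimization

For a fixed radius $\rho>0$, let
$$\mathcal U=\{Q:\mathbb E_P[\varphi(dQ/dP)]\le\rho\},\qquad \boldsymbol f_{\mathcal U}(x)=\{\mathbb E_{c\sim Q}\boldsymbol f(x,c):Q\in\mathcal U\}.$$
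A design $x$ is *robust efficient* if no other $x'$ satisfies $\boldsymbol f_{\mathcal U}(x')\subseteq\boldsymbol f_{\mathcal U}(x)+(\mathbb R_+^K\setminus\{0\})$.

Let $\Lambda$ be the closed probability simplex in $\mathbb R^K$, which has dimension $n=K-1$. The loss vector $Y=-\boldsymbol f(x,c)$ defines the *risk profile*
$$h_x(s)=\max_{Q\in\mathcal U}\mathbb E_Q[s\cdot Y],\qquad s\in\Lambda .$$
We consider the following sets and their standard dual forms (Shapiro, 2017; Duchi & Namkoong, 2021). Expectations and $L_p$ norms are under $P$ unless stated otherwise.

**Example 1** (TV). *Here $\mathcal U=\{Q:\|Q-P\|_1\le\rho\}$.*

**Example 2** (CVaR). *For $\alpha\in(0,1)$, $\mathcal U=\{Q:dQ/dP\le1/\alpha\}$. With $p=1$ and $b=1/\alpha$,*
$$h(s)=\min_{\eta\in\mathbb R}\ \eta+bF(s,\eta)^{1/p},\qquad F(s,\eta)=\mathbb E(s\cdot Y-\eta)_+^p.\tag{1}$$

**Example 3** (Cressie–Read). *For $k>1$, $\mathcal U=\{Q:\|dQ/dP\|_k\le b\}$ with $b=(1+k(k-1)\rho)^{1/k}$. Equation 1 holds with $p=k/(k-1)$. The case $k=p=2$ is $\chi^2$.*

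**Example 4** (KL). *Here*
$$h(s)=\inf_{\lambda>0}\ \lambda\rho+\lambda\log Z(s,\lambda),\qquad Z(s,\lambda)=\mathbb E e^{s\cdot Y/\lambda}.\tag{2}$$

## 3 Approximating the Robust Frontier

**Definition 1.** *A design $x'$ $\varepsilon$-dominates $x$ if $\boldsymbol f_{\mathcal U}(x')+\varepsilon\boldsymbol 1\subseteq\boldsymbol f_{\mathcal U}(x)+\mathbb R_+^K$. A subset of $\mathcal X$ is an $\varepsilon$-frontier if every design is $\varepsilon$-dominated by one of its members.*

Let $\mathcal N_{\boldsymbol f}(\varepsilon)$ be the smallest size of an $\varepsilon$-frontier. Let $\mathcal N_\varphi(\varepsilon)$ be its supremum over all $\mathcal X,\mathcal C,P$ and all $\boldsymbol f$ with values in $[-1,1]^K$. Let $\mathcal H$ be the class of risk profiles of all these instances, with the supremum norm.

**Lemma 1.** *$x'$ $\varepsilon$-dominates $x$ if and only if $h_{x'}\le h_x+\varepsilon$ on $\Lambda$. Consequently:*

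*(a) $\mathcal N_\varphi(\varepsilon)$ is at most the $\varepsilon/2$-covering number of $\mathcal H$.*

*(b) If $\max_s(h_x-h_{x'})(s)>\varepsilon$ for all $x\ne x'$, then every design is robust efficient and $\mathcal N_{\boldsymbol f}(\varepsilon)=|\mathcal X|$.*

*Proof.* The closed convex set $\boldsymbol f_{\mathcal U}(x)+\mathbb R_+^K$ is the intersection of the halfspaces $\{y:s\cdot y\ge-h_x(s)\}$ over $s\in\Lambda$. This gives the equivalence and (b). For (a), keep one design from each ball of the cover that contains a profile of the instance. $\square$

Scalarization uses a different design for each weight. Lemma 1 instead requires one design to match $x$ for all weights at once. Algorithm 1 therefore estimates entire profiles and selects its recommendations afterwards. We assume its maxima are attained, and we count evaluations rather than computation.

---

**Algorithm 1** Robust frontier estimation

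**Input:** budget $T$, accuracy $\varepsilon$

1. For $t=1,\dots,T$, evaluate $x_t\in\arg\max_x\sum_i\mathbb E_{c\sim P}[\sigma_{t-1}^i(x,c)^2]$ and update the GP models.
2. Return a smallest $\frac{3\varepsilon}{4}$-frontier of the posterior mean $\boldsymbol\mu_T$.

---

## 4 Theoretical Results

**Theorem 1.** *Fix $K\ge2$ and $\rho>0$, or $\alpha\in(0,1)$ for CVaR. Then*
$$\lim_{\varepsilon\to0}\frac{\log\log\mathcal N_\varphi(\varepsilon)}{\log(1/\varepsilon)}=\theta_\varphi:=\begin{cases}\frac{K-1}{2}&\text{for TV},\\[3pt] \frac{2(K-1)}{K+2}&\text{for CVaR},\\[3pt] \max\left\{\frac{2(K-1)}{K+2p},\ \frac{p(K-2)}{K+2p-2}\right\}&\text{for Cressie–Read with }1<k\le2,\\[3pt] \max\left\{\frac{K-1}{4},\ \frac{K-2}{2}\right\}&\text{for KL}.\end{cases}$$
*The same holds for the covering numbers of $\mathcal H$. For Cressie–Read with $k>2$, the displayed formula is a lower bound on the limit inferior.*

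Inverting the size bound gives the following consequence.

**Corollary 1.** *In the four cases of Theorem 1, the best accuracy that $T$ designs can guarantee on all instances is $(\log T)^{-1/\theta_\varphi+o(1)}$, even when $\boldsymbol f$ is known.*

The corresponding accuracy without robustness is $O(T^{-1/(K-1)})$. Like that classical bound, Theorem 1 is uniform over design spaces and context sets. The hard instances grow with $1/\varepsilon$, as they must, since $|\mathcal C|$ contexts allow a frontier of size $O(1/\varepsilon)^{K|\mathcal C|}$.

A large frontier need not be expensive to learn. We use the usual confidence condition.

**Assumption 1.** *With probability at least $1-\delta/2$, $|f_i-\mu_T^i|\le\beta_T^{1/2}\sigma_T^i$ on $\mathcal X\times\mathcal C$ for all $i$.*

Under the GP prior with finite $\mathcal X$, one can take $\beta_T=2\log(2K|\mathcal X||\mathcal C|/\delta)$ (Srinivas et al., 2010). If the RKHS norms are at most $B$, one can take $\beta_T=O(B^2+\max_i\gamma_T^i+\log(K/\delta))$ (Abbasi-Yadkori, 2012).

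**Theorem 2.** *Under Assumption 1, let $M=\max_{Q\in\mathcal U,c}Q(c)/P(c)$ and*
$$\Gamma_T=\sum_{i=1}^K\frac{4\gamma_T^i}{\log(1+\sigma_f^{-2})}+8K\log\frac{12K}{\delta}.$$
*If $T\ge64M\beta_T\Gamma_T/\varepsilon^2$, then with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-frontier of size at most $\mathcal N_{\boldsymbol f}(\varepsilon/2)$.*

The proof is a standard uncertainty-sampling argument. Its purpose is the following separation.

**Proposition 1.** *For TV and all small $\varepsilon$, there is an instance with $O(\varepsilon^{-(K-1)/2})$ contexts, a polytope $\mathcal X$, and objectives affine in $x$, such that $\log\mathcal N_{\boldsymbol f}(\varepsilon)=\Omega(\varepsilon^{-(K-1)/2})$. With a suitable kernel, Algorithm 1 finds an $\varepsilon$-frontier from $\operatorname{poly}(1/\varepsilon,\log(1/\delta))$ evaluations.*

On this instance, any method that recommends only evaluated designs needs exponentially many evaluations.

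*Proof Sketch of Theorem 1.* The full proof is in Appendices A–D. The lower bounds construct many features of a profile that can be changed independently. One construction uses rare contexts, each of which determines the worst case near one weight. The other perturbs a density near the graph of the optimal dual variable.

For the upper bounds, we encode a profile in few bits. In equation 1, $F$ is needed only near the $n$-dimensional graph of the minimizer $\eta(s)$. We store a weighted sample of $Y$, cut this graph into cells, and store a polynomial correction on each cell.

For $p\ge2$ there are two difficulties. First, the $p$-th root magnifies errors where $F$ is small. We handle this by recursively decomposing sublevel sets, which produces the second exponent. Second, $\eta(s)$ can be unstable. We show that on each piece where it matters, $\eta$ is a difference of convex functions with bounded slopes. The number of cells then gives the first exponent. For KL, we replace sampling by analyticity. $\square$

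## 5 Conclusion

A shared uncertain context changes the size of an approximate Pareto frontier from polynomial to exponential, and the divergence determines the exponent. Complete methods must therefore restrict the instances, or recommend many designs they have never evaluated. For Cressie–Read divergences with $k>2$, we prove the lower bound but not a matching upper bound. The typical frontier size under a GP prior also remains open.

## A Lower Bounds

Throughout the appendices, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants independent of $\varepsilon$ and of the instance. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

Write $z=(s_1,\dots,s_n)$. An affine function $a\cdot z+a_0$ with $(a,a_0)\in\Omega=[-\frac12,\frac12]^K$ equals $s\cdot y$ for
$$y=(a_1+a_0,\dots,a_n+a_0,a_0)\in[-1,1]^K.$$
We specify losses by such functions and test them on the cube $\mathcal Z=[0,\frac1{10n}]^n$, whose center is $z^\circ$.

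### A.1 Rare contexts

Let $\delta$ be small and $v(z)=|z-z^\circ|^2+v_0$. Let $z_1,\dots,z_N\in\mathcal Z$ be $\sqrt\delta$-separated, with $N$ even. Take contexts $0,\dots,N$ with $P(0)=1-w$ and $P(i)=w/N$.

The designs are the vectors $x\in\{0,1\}^N$ with $N/2$ ones. The loss in context $0$ is zero, and in context $i$ it is the affine function
$$v(z)-|z-z_i|^2+\delta x_i.\tag{3}$$
At $z_i$, the largest of these $N$ losses is the $i$-th, which equals $v(z_i)+\delta x_i$. Any ordered pair of distinct designs has an index with $x_i=1$ and $x_i'=0$. By Lemma 1(b), a gap $h_x(z_i)-h_{x'}(z_i)>\varepsilon$ at such indices gives $\log\mathcal N_\varphi(\varepsilon)\gtrsim N$.

**Points filling the cube.** Take $v_0=1/4$ and $N\asymp\delta^{-n/2}$. All losses on $\mathcal Z$ lie in $[0,\frac12]$. Let $q_-=\max_{\mathcal U}Q(1)$ and $q_+=\max_{\mathcal U}Q(\{1,\dots,N\})$. If $q_+\le(1+\delta/8)q_-$, then
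$$0\le h_x(z_i)-q_-\big(v(z_i)+\delta x_i\big)\le q_-\delta/16,\tag{4}$$
so the gap is at least $q_-\delta/2$.

For TV, put $q=\min(\rho/2,1)$. Then $q\le q_-\le q_+\le q+w$, and we take $w=q\delta/8$. The gap is of order $\delta$, which gives the exponent $n/2$.

For KL, take $P(i)=e^{-L}$. By convexity, mixing $P$ with weight $\rho/L$ on context $i$ stays in $\mathcal U$. Hence $q_-\ge\rho/L$. The data-processing inequality gives
$$\rho\ge q_+\big(L-\log N-\log(e/q_+)\big)\ge q_+\big(L-\log(eNL/\rho)\big).$$
Thus $L=C\delta^{-1}\log(1/\delta)$ ensures $q_+\le(1+\delta/8)q_-$. The gap is $\gtrsim\delta^2/\log(1/\delta)$, which gives the exponent $n/4$.

**Points on a sphere.** For $n\ge2$, take $v_0=-(20n)^{-2}$ and place $N\asymp\delta^{-(n-1)/2}$ points on $\{v=0\}$. Let $w$ be a small constant.

If $x_i=0$, then $h_x(z_i)\le0$. If $x_i=1$, the distribution with mass $q$ on $i$ and $1-q$ on $0$ has expected loss $q\delta$. It satisfies
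$$\mathbb E(dQ/dP)^k\le(1-w)^{1-k}+q^k(N/w)^{k-1},\qquad \mathrm{KL}(Q,P)\le q\log\frac Nw+\log\frac1{1-w}.$$
We may therefore take $q\asymp N^{-1/p}$ for Cressie–Read and $q\asymp1/\log N$ for KL. The resulting exponents are $\frac{p(n-1)}{n-1+2p}$ and $\frac{n-1}2$.

### A.2 Perturbations near the dual optimizer

We prove the exponent $2n/(n+1+2p)$ for equation 1, for every $p\ge1$ and $b>1$.

All laws below have an atom of mass at least $1-w$ at zero and a density at least $w/2$ on $\Omega$. For $z\in\mathcal Z$, the objective in equation 1 is at most $bw^{1/p}$ at $\eta=0$. It is at least $\eta$ for $\eta>0$, and at least $(b(1-w)^{1/p}-1)|\eta|$ for $\eta<0$. We fix $w$ so small that all minimizers lie in $I=[-\frac1{10},\frac1{10}]$. The density bound gives $F\asymp1$ on $\mathcal Z\times I$.

Let $\chi$ be a smooth probability density supported in $(-\frac12,\frac12)^n$. Let $\psi$ be the derivative of order $\lceil p\rceil+n+1$ of a smooth compactly supported bump, and put
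$$\Theta(x)=\int(x+t)_+^p\psi(t)\,dt.$$
Then $\Theta$ is the $(n+1)$-th derivative of a bounded smooth function. It is not identically zero, because a nonzero polynomial cannot vanish on a half-line. Translate and scale $\psi$ so that $\Theta(0)=1$.

For large $r$ and a constant $D$, let $z_1,\dots,z_N$ be the points of $(D/r)\mathbb Z^n$ in $\mathcal Z$, so that $N\asymp r^n$. Given $\eta_1,\dots,\eta_N\in I$, define
$$g_i(a,a_0)=\chi(a)\,\psi\big(r(a\cdot z_i+a_0-\eta_i)\big).$$
Each $g_i$ is supported in $\Omega$, has integral zero, and satisfies $\int g_i^2\lesssim1/r$. Adding $g_i$ to the density changes $F$ by
$$F_i(z,\eta)=r^{-p-1}\int\chi(a)\,\Theta\big(r(a\cdot(z-z_i)+\eta_i-\eta)\big)\,da.$$
Thus $F_i(z_i,\eta_i)=r^{-p-1}$. Integrating by parts $n+1$ times in $a$ gives $|F_j(z_i,\eta)|\lesssim r^{-p-1}(r|z_i-z_j|)^{-n-1}$ for $j\ne i$. Therefore, for every $\eta$,
$$\sum_{j\ne i}|F_j(z_i,\eta)|\le CD^{-n-1}r^{-p-1},\tag{5}$$
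where $C$ does not depend on $D$.

Set $\kappa=c\,r^{-(n-1)/2}/\log r$. The base law has density
$$\frac w2+\kappa\log r\,\Big(1+\sum_jg_j^2\Big)^{1/2}$$
on $\Omega$, with its remaining mass at zero. By Cauchy–Schwarz, the density has mass at most $w$ when $c$ is small.

This law depends continuously on $(\eta_i)\in I^N$. Its sets of dual minimizers at the points $z_i$ are nonempty intervals in $I$ and have closed graph. By Kakutani's fixed-point theorem, we can choose $(\eta_i)$ so that each $\eta_i$ is a minimizer at $z_i$. Let $h_0$ be the resulting profile.

For $\sigma$ uniform on $\{-1,0,1\}^N$, add $\kappa\sum_j\sigma_jg_j$ to the density. Hoeffding's inequality on a net of polynomial size shows that, with probability $1-o(1)$,
$$\Big|\sum_j\sigma_jg_j\Big|\le\log r\,\Big(1+\sum_jg_j^2\Big)^{1/2}\quad\text{on }\Omega.$$
Call such $\sigma$ admissible. Its density is still at least $w/2$.

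Suppose $\sigma$ is admissible. If $\sigma_i=-1$, evaluating equation 1 at $\eta_i$ and using equation 5 gives $h_\sigma(z_i)\le h_0(z_i)-c_1\kappa r^{-p-1}$ for large $D$. If $\sigma_i=0$, equation 5 gives $h_\sigma(z_i)\ge h_0(z_i)-C_1D^{-n-1}\kappa r^{-p-1}$. The constants $c_1,C_1$ do not depend on $D$, so a large fixed $D$ leaves a gap of order
$$\kappa r^{-p-1}\asymp r^{-(n+1+2p)/2}/\log r.$$

Draw $\lfloor e^{N/20}\rfloor$ independent vectors $\sigma$. An ordered pair has no index with entries $(0,-1)$ with probability $(8/9)^N$. With probability $1-o(1)$, every pair has such an index and at least half of the vectors are admissible.

Finally, round the losses and then their probabilities to sufficiently fine grids. This preserves half of the gap and realizes all the laws on one finite uniform context space. Lemma 1(b) completes the lower bounds. $\square$

## B Upper Bounds for TV and CVaR

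### B.1 Common tools

By Lemma 1(a), it suffices to encode each $h\in\mathcal H$ by a short bit string from which a decoder recovers it within $O(\varepsilon)$. Profiles are Lipschitz in $s$ and in $Y$, the latter for the supremum norm. We therefore round $Y$ to an $\varepsilon$-grid and restrict $s$ to an $\varepsilon$-net. The decoder uses dual variables from a bounded grid of mesh $\varepsilon^C$, for a large constant $C$. There are $\operatorname{poly}(1/\varepsilon)$ resulting *grid points*.

A *patch* is a set of grid points cut out by $O(1)$ halfspaces, together with a polynomial of degree $O(\log(1/\varepsilon))$ that is bounded by $\operatorname{poly}(1/\varepsilon)$ on that set. By Sauer's lemma there are polynomially many such sets. A volume bound in the space of restricted polynomials then shows that a patch can be stored to any polynomial accuracy in $\tilde O(1)$ bits.

Call $g:S\to\mathbb R$ *$L$-convex* if each $z\in S$ has a subgradient $\xi(z)$ with $|\xi(z)|\le L$. That is,
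$$B_g(z',z):=g(z')-g(z)-\xi(z)\cdot(z'-z)\ge0\qquad\text{for all }z'\in S.$$

**Lemma 2** (after Dudley, 1974). *Let $S\subset\mathbb R^n$ have diameter $O(1)$, let $g$ be $L$-convex, and let $r\ge1$. Then $S$ splits into $O(r^n)$ parts within which $|z-z'|\le1/r$ and $B_g(z',z)\le L/r^2$.*

*Proof.* Group the points by the cube of diameter $1/r$ that contains $z+\xi(z)/L$. Within a group, $|\Delta z|^2+2\Delta z\cdot\Delta\xi/L\le r^{-2}$. Also $\Delta z\cdot\Delta\xi=B_g(z,z')+B_g(z',z)\ge0$. $\square$

**Lemma 3** (Arya et al., 2024). *Let $A\subset\mathbb R^d$ be compact and convex with diameter $O(1)$, and let $0<\delta\le1/2$. Then $A$ is covered by $O(\delta^{-(d-1)/2}\log(1/\delta))$ parallelotopes whose fourfold dilates about their centers lie within distance $\delta$ of $A$.*

For $d\ge2$, the cited theorem covers a convex body with centroid zero by $O(\delta^{-(d-1)/2})$ symmetric convex bodies whose doubles lie in $(1+\delta)A$. By John's theorem, each such body is covered by $O(1)$ parallelotopes whose fourfold dilates lie in its double. Degenerate sets can be thickened first. For $d=1$, use intervals of geometrically decreasing length.

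**Lemma 4** (Haussler & Welzl, 1987). *For each constant $c>0$, there are $O(1)$ points in the support of $Y$ that meet every slab of probability at least $c$.*

We call these points *anchors*. Subtracting an anchor from $Y$ changes $h$ by a linear function, which we store.

### B.2 TV

Every profile is $O(1)$-convex. By Lemma 2 with $r=\varepsilon^{-1/2}$, it is within $O(\varepsilon)$ of a maximum of $O(\varepsilon^{-n/2})$ affine functions. This takes $\tilde O(\varepsilon^{-n/2})$ bits and applies to every uncertainty set. $\square$

### B.3 CVaR

Write $u=(s,\eta)$ and $\ell_u=s\cdot Y-\eta$. The lower $(1-\alpha)$-quantile $\eta(s)$ minimizes equation 1 and is Lipschitz in $s$. At $u_0=(s_0,\eta(s_0))$, a worst-case density is $b\chi_0$, where $\chi_0(Y)\in[0,1]$ equals $1$ on $\{\ell_{u_0}>0\}$ and $0$ on $\{\ell_{u_0}<0\}$. The vector $\xi_0=b\,\mathbb E[\chi_0Y]$ is a subgradient of $h$, and
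$$\eta+bF(u)=\xi_0\cdot s+bR_0(u),\qquad R_0(u)=\mathbb E\big[(\ell_u)_+-\chi_0\ell_u\big].$$
The integrand lies in $[0,|\ell_u-\ell_{u_0}|]$. Lemma 2 gives $O(r^n)$ centers such that every $u=(s,\eta(s))$ has a center with $|u-u_0|\le C/r$ and $R_0(u)\lesssim r^{-2}$.

Draw $\tilde O(r^n)$ samples of $Y$, and let $\hat R_0$ be the empirical version of $R_0$. By Bernstein's inequality and a union bound, some sample satisfies
$$\big|\hat R_0(u)^{1/2}-R_0(u)^{1/2}\big|\le r^{-(n+1)/2}$$
for all centers and all grid points within $2C/r$ of them. Store the sample and, for each center, $u_0$, $\xi_0$ and the affine function $u\mapsto\hat{\mathbb E}[\chi_0\ell_u]$. These determine $\hat R_0$.

At $s$, the decoder minimizes
$$\xi_0\cdot s+b\big(\hat R_0(u)^{1/2}+r^{-(n+1)/2}\big)^2$$
over these centers and grid points. Every candidate is at least $h(s)$, and one is at most $h(s)+O(r^{-(n+3)/2}+\varepsilon)$. Taking $r=\varepsilon^{-2/(n+3)}$ gives $\tilde O(\varepsilon^{-2n/(n+3)})$ bits. $\square$

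## C Upper Bound for the Cressie–Read Family

Let $p\ge2$ and fix $\theta\in(\theta_\varphi,p)$. Constants may now depend on $\theta$. Set $N=\varepsilon^{-\theta}$, $a=1/\theta-1/p>0$ and $t=N^{-a}$. Then
$$t^p=N\varepsilon^p,\qquad a(n-1)<2,\qquad \frac2\theta-1\le\frac{2p+1}n.\tag{6}$$
We encode $h$ in $\tilde O(N)$ bits.

### C.1 Classifying the weights

Let $\eta(s)$ minimize equation 1, and put $\lambda=h(s)-\eta(s)$. Since $b>1$, we have $0\le\lambda\lesssim1$. If $\lambda>0$, define
$$W=\frac{s\cdot Y-\eta(s)}\lambda,\qquad \omega=W_+^{p-2},\qquad m=\mathbb E[\omega(W-1)^2],\qquad\kappa=b^{-p},$$
where $\omega=\mathbf 1\{W>0\}$ for $p=2$. The value and the first-order condition in equation 1 give
$$\mathbb EW_+^p=\mathbb EW_+^{p-1}=\kappa,\qquad \mathbb E\omega=\kappa+m\le1.\tag{7}$$

The distribution $Q$ with density $W_+^{p-1}/\kappa$ is worst-case. By Cauchy–Schwarz, $\mathbb E_Q|W-1|\le\sqrt{m/\kappa}$. By Hölder, $Q(E)\le bP(E)^{1/p}$ for every event $E$. Hence the slab
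$$\{y:|s\cdot y-h(s)|\le2\lambda\sqrt{m/\kappa}\}$$
has probability at least $(2b)^{-p}$. If $\lambda=0$, a worst-case distribution is supported on $\{s\cdot Y=h(s)\}$, and the same conclusion holds with $m=0$.

Group the weights by an anchor in this slab, and subtract that anchor from $Y$. Since $(W-1)_+^p\le\omega(W-1)^2$, within a group we have
$$|h(s)|\lesssim\sqrt m\,\lambda,\qquad \Psi(s):=\|(s\cdot Y)_+\|_p\lesssim m^{1/p}\lambda.\tag{8}$$

We split each group into $\tilde O(1)$ classes. Each class has scales $\tau,\tau'$ and an $O(\varepsilon)$-minimizer $\tilde\eta(s)$ of equation 1. Let $C_1\ll C_2$ be large constants. When $\lambda>C_1\varepsilon$, group dyadically so that $\lambda\in(\lambda_0,2\lambda_0]$ with $\lambda_0\ge C_1\varepsilon$.

**(a) $\lambda\le C_1\varepsilon$.** Take $\tilde\eta=0$ and $\tau=\tau'=C_2\varepsilon$. By equation 8, this is an $O(\varepsilon)$-minimizer.

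**(b) $\lambda>C_1\varepsilon$ and $m\le\varepsilon/\lambda_0$.** Take $\tilde\eta=-\lambda_0/2$ and $\tau=\tau'=C_2\lambda_0$. Here $|h|\le\lambda_0/4$, so $h-\tilde\eta=\lambda/x$ for some $x\in[1,8]$. The function $g(x)=\mathbb E(1+x(W-1))_+^p$ has $g(1)=\kappa$ and $g'(1)=0$. Also $g''\lesssim m$ on $[1,8]$, because $(1+x(W-1))_+\le xW_+$. The objective at $\tilde\eta$ is therefore
$$\tilde\eta+b(\lambda/x)g(x)^{1/p}=h+O(m\lambda)=h+O(\varepsilon).$$

**(c) The remaining weights.** Group dyadically so that $m\in(m_0,2m_0]$ with $m_0\ge\varepsilon/\lambda_0$. Take $\tilde\eta=\eta$, $\tau=C_2\lambda_0$ and $\tau'=m_0^{1/p}\tau$.

In every class,
$$\varepsilon\le\tau'\le\tau\lesssim1,\qquad \Psi(s)\le\tau',\qquad|\tilde\eta(s)|\le\tau/2.$$
Moreover, $F(s,\tilde\eta(s))\gtrsim\tau^p$ unless $\tau\asymp\varepsilon$.

**Proposition 2.** *For each class, $\tilde O(N)$ bits describe a set of grid points and a function $\tilde F$ on it with $|\tilde F-F|\le\varepsilon\tau^{p-1}$. The set contains $(s,\tilde\eta(s))$, rounded to the grid, for every $s$ in the class.*

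Given this, the decoder minimizes $\eta+b(\tilde F+\varepsilon\tau^{p-1})^{1/p}$ over all classes and described points above $s$, adding back the anchor. Every candidate is at least $h(s)$. The candidate from the class of $s$ is at most $h(s)+O(\varepsilon)$. It remains to prove Proposition 2 for one nonempty class.

### C.2 Encoding a sublevel set

We first encode a compact convex set $A\subseteq\Lambda$ with
$$\{\Psi\le\tau'\}\subseteq A\subseteq\{\Psi\le4\tau'\}.\tag{9}$$
We use sensitivity sampling (Langberg & Schulman, 2010). Let $A^*=\{s\in\Lambda:\Psi(s)\le4\tau'\}$ and $D(y)=\max_{s\in A^*}(s\cdot y)_+$.

Project the vertices from Lemma 3 onto $A^*$. This gives $\tilde O(\delta^{-(n-1)/2})$ points of $A^*$ that determine $D$ within $\delta/2$. Markov's inequality at these points gives, for $\delta\ge t$,
$$P(D\ge\delta)=\tilde O\big(\delta^{-(n-1)/2}(\tau'/\delta)^p\big).$$
Summing over dyadic $\delta$ and using equation 6, we get $\mathbb ED^p=\tilde O(N\tau'^p)$.

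Sample from the density $(1+D^p/\mathbb ED^p)/2$, or from $P$ if $D=0$. On $A^*$, the importance-weighted summands for $\Psi^p$ are $\tilde O(N\tau'^p)$ and have mean $O(\tau'^p)$. By Bernstein's inequality on a fine net, some sample of size $\tilde O(N)$ gives a convex function $\hat\Psi$ with $|\hat\Psi-\Psi|\le\tau'/2$ on $A^*$, also after rounding the weights.

Store this sample and put $A=\{s\in\Lambda:\hat\Psi(s)\le2\tau'\}$. The first inclusion in equation 9 is immediate. If the second failed, the convex set $A$ would contain a point with $\Psi=4\tau'$, which is impossible.

### C.3 Decomposing the sublevel set

Write $\operatorname{osc}_A\ell=\max_A\ell-\min_A\ell$.

**Lemma 5.** *There is $C_0=C_0(n)\ge1$ such that, for $0<\nu<1/2$, every compact convex $A\subset\mathbb R^n$ is the union of a convex core $A^0$ and at most $C_0\nu^{-(n-1)}\log(1/\nu)$ convex rim pieces $A'$, all compact. For every affine $\ell$:*

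*(i) $\operatorname{osc}_{A'}\ell\le C_0\nu\operatorname{osc}_A\ell$.*

*(ii) If $\max_{A'}\ell\ge0$, then $\operatorname{osc}_{A'}\ell\le C_0(\max_A\ell+\nu^2\operatorname{osc}_A\ell)$.*

*(iii) If $\max_{A^0}\ell\ge0$, then $\nu^2\operatorname{osc}_A\ell\le C_0\max_A\ell$.*

*Proof.* Work in the affine hull, with $A$ in John position between the balls of radii $1$ and $n$. Let $\|\cdot\|$ be its gauge. Scale a nonconstant $\ell(s)=\ell(0)+y\cdot s$ so that $\max_Ay\cdot s=1$. Then $y\cdot s\le\|s\|$ and $|y|\asymp\operatorname{osc}_A\ell\asymp1$. The core $A^0=(1-\nu^2)A$ satisfies (iii).

Let $B=\{s:\|s\|+|s|\le1\}$. By Lemma 3, cover $B$ by parallelotopes $D$ whose fourfold dilates lie in $(1+\nu^2)B$. For each $D$ meeting $\partial B$, take
$$A'=\operatorname{conv}\{\zeta s/\|s\|:\ s\in D\cap\partial B,\ 1-\nu^2\le\zeta\le1\}.$$
These pieces and the core cover $A$.

Suppose $y\cdot s_0\ge(1-q)\|s_0\|$ for some $s_0\in D\cap\partial B$ and $q\ge0$, and let $e=s_0/|s_0|$. The affine function $1+\nu^2-(y+e)\cdot s$ is nonnegative on the dilate of $D$, so its maximum on $D$ is at most twice its minimum on $D$. Its value at $s_0$ is at most $\nu^2+q$. Hence, on $D\cap\partial B$,
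$$(\|s\|-y\cdot s)+(|s|-e\cdot s)\le2(\nu^2+q).\tag{10}$$
Both terms on the left are nonnegative, and $\|s\|\asymp|s|\asymp1$ there.

First take $y$ to support the gauge at $s_0$, so that $q=0$. The second term shows that the directions in $D\cap\partial B$ differ by $O(\nu)$. Thus $A'$ has diameter $O(\nu)$, which proves (i).

For (ii), let $q=\max_A\ell$. The claim is trivial if $q\ge1$. Otherwise, a generating point of $A'$ with $\ell\ge0$ provides $s_0$ as above. The first term in equation 10 then gives $0\le1-y\cdot s\lesssim q+\nu^2$ on $A'$. $\square$

**The tree.** Fix a small constant $\nu$ and put $\bar\nu=2C_0\nu<1$. For a large constant $\delta_0$, set
$$\delta_i=\delta_0\bar\nu^{2i},\qquad G_i=\bar\nu^{-2i/a}.$$
Start from the root $A$ and apply Lemma 5 recursively to rim pieces. Cores are leaves. Stop at the first generation with $\nu^2\delta_i\le\max(t,\tau)$. The tree depends only on $A$, $\tau$ and $\varepsilon$, so the decoder knows it.

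Since $2/a>n-1$, a small enough $\nu$ ensures that generation $i$ has at most $G_i$ nodes. Every generation satisfies $\delta_i\ge\max(t,\tau)$, and hence $G_i\lesssim N$. If $\tau<t$, call the non-core leaves *terminal*. They have $\delta_i\asymp t$ and $G_i\asymp N$.

**Assigning losses to nodes.** For a node $v$ with set $A_v$, write $o_v(y)=\operatorname{osc}_{A_v}(s\cdot y)$. Call $y$ *relevant* at $v$ if $\max_{A_v}s\cdot y\ge-\tau$. Irrelevant losses contribute nothing to $F$ on $A_v\times[-\tau,\tau]$.

Every $y$ reaches the root. If it reaches an internal node $v$ of generation $i$, it *stops* there when $\max_{A_v}s\cdot y\ge\nu^2\delta_i$. Otherwise it reaches each child at which it is relevant. It also stops at any leaf it reaches. Let $E_v$ be the set of losses that stop at $v$. A loss relevant at a leaf stops at exactly one node on the path to that leaf.

By induction, a loss that reaches the root or a rim node $v$ of generation $i$ satisfies
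$$o_v(y)\le\delta_i,\qquad\max_{A_v}s\cdot y\le\delta_i.\tag{11}$$
Indeed, Lemma 5(ii) applied to $s\cdot y+\tau$ bounds the oscillation on a rim child by $3C_0\nu^2\delta_i\le\delta_{i+1}$.

Next fix $c>0$ and take a sufficiently fine net of $O(1)$ points in $A_v$, in John position. If $\max_{A_v}s\cdot y\ge c\,o_v(y)$, some net point attains half of this maximum. By equation 9,
$$\mathbb E\Big[(\max_{A_v}s\cdot Y)^p;\ \max_{A_v}s\cdot Y\ge c\,o_v(Y)\Big]\lesssim\tau'^p.\tag{12}$$
In particular, $\delta_i^pP(E_v)\lesssim\tau'^p$ at internal nodes.

Put $C_3=2C_0/\nu^2$. Every nonterminal leaf satisfies $\mathbb E[o_v^p;\ E_v,\ o_v>C_3\tau]\lesssim\tau'^p$. For a core, apply Lemma 5(iii) to $s\cdot y+\tau$ and use equation 12 at its parent. For any other nonterminal leaf, the event is empty by equation 11. Oscillations decrease geometrically along a path by Lemma 5(i). Summing along the path to a nonterminal leaf $v$ therefore gives
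$$\mathbb E[o_v^p;\ Y\text{ relevant at }v,\ o_v>C_3\tau]\lesssim\tau'^p.\tag{13}$$

Finally, for $y\in E_v$ in generation $i$, define $d_v(y)=\delta_i$ at an internal node and $d_v(y)=o_v(y)+\tau$ at a nonterminal leaf. In both cases,
$$d_v\lesssim\delta_i,\qquad\mathbb E[d_v^p;E_v]\lesssim\tau^p.\tag{14}$$

### C.4 Regularity of the dual variable

**Lemma 6.** *The weights of the class in a nonterminal leaf split into $O(1)$ sets $S$ with the following property. In John coordinates for $\operatorname{conv}S$, the function $\tilde\eta/\tau$ is a difference of two $O(1)$-convex functions on $S$.*

*Proof.* In classes (a) and (b), $\tilde\eta$ is constant. In class (c), cut $A_v$ into small cubes in its John position, and cut the range of $\eta$ into short intervals. This gives $O(1)$ sets $S$ on which $s\cdot y-\eta(s)$ varies by at most $\lambda_0/4$ whenever $o_v(y)\le C_3\tau$.

Let $o(y)=\operatorname{osc}_S(s\cdot y)$. This seminorm is comparable to the length of the gradient of $s\mapsto s\cdot y$ in John coordinates for $\operatorname{conv}S$. We claim that, for $s\in S$,
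$$\mathbb E[\omega_s\,o(Y)^2]\lesssim m_0\tau^2.\tag{15}$$
Only relevant losses contribute, and there are three cases.

- If $o_v>C_3\tau$, then $\omega_so^2\lesssim\tau^{2-p}(o_v^p+(s\cdot Y)_+^p)$. Use equation 13 and $\Psi(s)^p\le\tau'^p=m_0\tau^p$.
- If $o_v\le C_3\tau$ and $W_s<1/2$, then $\omega_so^2\lesssim\tau^2\omega_s(W_s-1)^2$.
- Otherwise $\omega_s\lesssim\omega_{s'}$ for all $s'\in S$. Let $s_l$ be the vertices of a simplex of maximum volume in $S$. Every point of $S$ has barycentric coordinates in $[-1,1]$, so $o^2\lesssim\sum_l(s_l\cdot Y)^2$. By equation 8, $\omega_so^2\lesssim\tau^2\sum_l\omega_{s_l}((W_{s_l}-1)^2+m_0)$.

Taking expectations proves equation 15.

The vector $\xi_s=\mathbb E[(W_s)_+^{p-1}Y]/\kappa$ is a subgradient of $h$. On $\{W_s\ge W_{s'}\}$, equation 8 gives
$$(W_s)_+^{p-1}-(W_{s'})_+^{p-1}\lesssim\omega_s|W_s-W_{s'}|\lesssim\omega_s\big(|W_s-1|+o(Y)/\tau+\sqrt{m_0}\big).$$
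The symmetric bound holds on the complement. Cauchy–Schwarz and equation 15 give $o(\xi_s-\xi_{s'})\lesssim m_0\tau$. Thus, for a fixed $s_*\in S$, the function $g_2(s)=(h(s)-\xi_{s_*}\cdot s)/m_0$ is $O(\tau)$-convex.

By Hölder's inequality and equation 7,
$$\mathbb E[\omega_s(s'\cdot Y-\eta(s'))]\le\kappa\big(h(s')-\eta(s')\big),$$
with equality at $s'=s$. Subtracting the equality and using $\mathbb E\omega_s=\kappa+m_s$ gives
$$\eta(s')-\eta(s)\ge\zeta_s\cdot(s'-s)-\frac\kappa{m_s}B_h(s',s),\qquad \zeta_s=\frac{\mathbb E[\omega_s(1-W_s)Y]}{m_s}.$$
Cauchy–Schwarz and equation 15 give $o(\zeta_s)\lesssim\tau$. Since $\kappa/m_s\le1/m_0$, the function $g_1=\eta+g_2$ has the subgradient $\zeta_s+(\xi_s-\xi_{s_*})/m_0$. Hence $g_1$ is also $O(\tau)$-convex. $\square$

### C.5 Proof of Proposition 2

Fix a leaf $v$ of generation $j$. Set $r=1$ if it is terminal and $r=\lceil(N/G_j)^{1/n}\rceil$ otherwise. In both cases $r^n\asymp N/G_j$.

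Suppose $y$ stops at a nonterminal node $v'$ of generation $i$ on the path to $v$. Write $d=d_{v'}(y)$ and $e=d\,\bar\nu^{\,j-i}$. Lemma 5(i) and $\tau\le\delta_j$ give $o_v(y)+\tau\lesssim e$. Let $\mathbb E'$ denote expectation restricted to these losses. By equation 14, $\mathbb E'd^p=\tilde O(\tau^p)$.

**Cells.** Write $\ell_u=s\cdot Y-\eta$. We split the points $u=(s,\tilde\eta(s))$ of the class in this leaf into $O(r^n)$ parts. Each part has a base point $u_0$ such that, with $x=\ell_{u_0}/e$ and $\Delta=(\ell_u-\ell_{u_0})/e$,
$$|\Delta|\lesssim\frac1r,\qquad \mathbb E'\Big[\frac{d^p\Delta^2}{|x|+1/r}\Big]=\tilde O\Big(\frac{\tau^p}{r^2}\Big).\tag{16}$$
For a terminal leaf one part suffices. Otherwise take a set $S$ from Lemma 6, with $\tilde\eta/\tau=g_1-g_2$. Use its John coordinates and the coordinate $\eta/\tau$. Define
$$H(u)=\tau^{-p}\,\mathbb E'[d^p\psi(\ell_u/e)],\qquad\psi''(x)=\frac1{|x|+1/r},\quad\psi'(0)=0.$$
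This function is convex. Each $\ell_u/e$ has gradient $O(1)$ and value $O(1/\varepsilon)$ at our points, so $|\nabla H|\le L=\tilde O(1)$ there.

Consider $g(s)=H(s,\tilde\eta(s))+L(g_1+g_2)(s)$, with the subgradient given by the chain rule. If $\partial H$ is the last partial derivative at the base point, then
$$B_g=B_H+(L+\partial H)B_{g_1}+(L-\partial H)B_{g_2}\ge B_H\ge0.$$
Thus $g$ is $O(L)$-convex, and Lemma 2 gives parts with $B_H\lesssim L/r^2$. Since $g_1,g_2$ are Lipschitz, $|\Delta|\lesssim1/r$ within each part. Therefore $B_\psi(x+\Delta,x)\gtrsim\Delta^2/(|x|+1/r)$, which proves equation 16.

Rounding $\tilde\eta$ to the fine grid preserves equation 16. Choose a simplex of maximum volume among the rounded points of a part. Its *cell* consists of the points of its affine hull with barycentric coordinates in $[-1,1]$. The cell contains the rounded part. Both inequalities in equation 16 are bounds on seminorms of $u-u_0$, so they hold throughout the cell. Over all leaves there are $\tilde O(N)$ cells.

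**Polynomial corrections.** On a cell, approximate $(\ell_u)_+^p=e^p(x+\Delta)_+^p$ as follows. If $|x|\ge C/r$ for a large constant $C$, use its Taylor polynomial of degree $\lceil p\rceil$ in $\Delta$. Otherwise use its value at $\Delta=0$. In both cases the remainder $R_u$ satisfies
$$|R_u|\lesssim(e/r)^p,\qquad R_u^2\lesssim e^{2p}r^{1-2p}\frac{\Delta^2}{|x|+1/r}.\tag{17}$$
For losses not included in $\mathbb E'$, use the zero polynomial. We use the cell only where $s\in A_v$ and $|\eta|\le\tau$. There these losses have zero remainder, unless $v$ is terminal and they stop at $v$.

**Sampling.** Let $w_i(y)$ be the maximum of $d_{v'}(y)^p\mathbf 1\{y\in E_{v'}\}$ over all nonterminal nodes $v'$ of generation $i$. By equation 14,
$$\bar w_i:=\mathbb Ew_i\lesssim\min(\delta_i^p,\ G_i\tau^p).$$
Let $\pi$ be the average of the constant density $1$ and the densities $w_i/\bar w_i$ with $\bar w_i>0$. There are $\tilde O(1)$ of them.

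For $q\in\{1,2\}$, we have $\bar w_i\lesssim\delta_i^q(G_i\tau^p)^{1-q/p}$. Since $p\ge2$, we also have $\delta_i\bar\nu^{\,p(j-i)}\le\delta_j\asymp G_j^{-a}$. Hence
$$\bar w_i\,\bar\nu^{\,qp(j-i)}\lesssim G_j^{1-q/\theta}\tau^{p-q}.\tag{18}$$
Equation 6 gives $r^{-2p-1}\lesssim(G_j/N)^{2/\theta-1}$ and $r^{-p}\lesssim(G_j/N)^{1/\theta-1}$. Combining equations 16–18, for the losses in $\mathbb E'$ we obtain
$$\frac{|R_u|}\pi=\tilde O\big(G_j^{1-1/\theta}\tau^{p-1}r^{-p}\big)=\tilde O(N\varepsilon\tau^{p-1}),$$
$$\mathbb E'\frac{R_u^2}\pi=\tilde O\big(G_j^{1-2/\theta}\tau^{2p-2}r^{-2p-1}\big)=\tilde O(N\varepsilon^2\tau^{2p-2}).$$

Losses stopping at a terminal leaf satisfy the same final bounds. For them, equation 11 gives $0\le R_u\lesssim t^p=N\varepsilon^p$. Their total expectation is at most $F(u)\lesssim\tau^p$, while $\varepsilon\le\tau$ and $1/\pi=\tilde O(1)$.

By Bernstein's inequality and a union bound, some sample of size $\tilde O(N)$ from $\pi\,dP$ estimates $\mathbb ER_u$ within $\varepsilon\tau^{p-1}/2$ at all the grid points used, in all cells. Let $\hat F$ be the importance-weighted estimate of $F$ from this sample. On the used part of each cell, $F-\hat F$ is then within $\varepsilon\tau^{p-1}/2$ of a polynomial of degree $\lceil p\rceil$ with polynomially bounded coefficients.

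Store the weighted sample and one patch per cell, labeled by its leaf. This proves Proposition 2. Letting $\theta$ decrease to $\theta_\varphi$ proves the upper bound. $\square$

## D Upper Bound for KL

**Reduction.** Let $\lambda(s)$ minimize equation 2 over $\lambda\ge\varepsilon$. Since $\lambda\log Z(s,\lambda)$ is nonincreasing in $\lambda$, this restriction costs at most $\rho\varepsilon$. Also $\lambda(s)\lesssim1$.

The first-order condition shows that $q=e^{s\cdot Y/\lambda}/Z$ satisfies $\mathbb E[q\log q]\le\rho$. Under $dQ=q\,dP$, each of the events $\{q<1/4\}$ and $\{\log q>4(\rho+1)\}$ has probability at most $1/4$. Their complement is therefore a slab of $P$-probability at least $e^{-4(\rho+1)}/2$.

Group the weights by an anchor in this slab and subtract it, so that $1/C_1\le Z(s,\lambda(s))\le C_1$ for a constant $C_1$. Group them further so that $\lambda(s)\in[\tau,2\tau]$, with dyadic $\tau\ge\varepsilon$.

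Choose a grid value $\tilde\lambda\in[\lambda(s)+\varepsilon,\lambda(s)+2\varepsilon]$. It is an $O(\varepsilon)$-minimizer, and consequently $Z(s,\tilde\lambda)\asymp1$. It suffices to encode $Z$ within $\varepsilon$ on a set containing these points. The decoder can then minimize $\lambda\rho+\lambda\log(\tilde Z+\varepsilon)$, as in Appendix C.1.

The points lie in the convex set
$$A=\{(s,\lambda+\varepsilon):s\in\Lambda,\ \tau\le\lambda\le3\tau,\ Z(s,\lambda)\le C_1\}.$$
For a small constant $c$, measure $s$ in units of $c\tau$ and $\lambda$ in units of $c\max(\varepsilon,\tau^2)$. Within distance $1$ of $A$, we have $\lambda\ge\tau/2$ and $Z\lesssim1$. Indeed, increasing $\lambda$ cannot increase $\max(Z,1)$, while moving $s$ by $c\tau$ or decreasing $\lambda$ by $c\tau^2$ changes each exponent by $O(1)$.

In these units, the extents of $A$ in $s$ and $\lambda$ are $O(R)$ and $O(L)$, where
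$$R=1/\tau,\qquad L=\min(\tau/\varepsilon,1/\tau),\qquad 1\lesssim L\le R,\qquad RL\le1/\varepsilon.$$

**Covering.** By Lemma 3, cover the $s$-projection of $A$ by $\tilde O((R/L)^{(n-1)/2})$ parallelotopes $D$ whose doubles lie within distance $L$ of that projection. Let $I$ be an interval of length $\asymp L$ containing the $\lambda$-range of $A$.

The convex function $\operatorname{dist}(\cdot,A)$ is $O(L)$ on the double of $D\times I$. In coordinates that make $D\times I$ a unit cube, it is therefore $O(L)$-Lipschitz on the $3/2$-dilate. Apply Lemma 3 in these coordinates to $A\cap(D\times I)$, with $\delta$ a small multiple of $1/L$. This gives $\tilde O(L^{n/2})$ parallelotopes whose fourfold dilates lie within distance $1$ of $A$. The total number is
$$\tilde O\big(R^{(n-1)/2}L^{1/2}\big)=\begin{cases}\tilde O(\varepsilon^{-1/4})&n=1,\\ \tilde O(\varepsilon^{-(n-1)/2})&n\ge2.\end{cases}$$
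This is $\tilde O(\varepsilon^{-\theta_\varphi})$.

**One patch per parallelotope.** Identify a parallelotope with $[-1,1]^K$. Let $m_y$ be the maximum of $s\cdot y/\lambda$ on $[-4,4]^K$. It is attained at a vertex, so $\mathbb Ee^{m_Y}\lesssim1$.

The affine functions $\lambda$ and $g_y=m_y\lambda-s\cdot y$ are nonnegative on $[-4,4]^K$. Any such function $g$ satisfies $|g(z)-g(0)|\le g(0)/2$ on the complex polydisc of radius $2$. Hence $\operatorname{Re}(g_y/\lambda)\ge0$ there, and $|e^{s\cdot y/\lambda}|\le e^{m_y}$.

Thus $Z$ is holomorphic and $O(1)$ on that polydisc. By Cauchy's estimates, its Taylor polynomial of degree $O(\log(1/\varepsilon))$ is within $\varepsilon/2$ of $Z$ on $[-1,1]^K$. One patch per parallelotope suffices, which completes the proof of Theorem 1. $\square$

## E Evaluation Complexity

### E.1 Proof of Theorem 2

Let $v_t(x,c)=\sum_i\sigma_t^i(x,c)^2\le K$. We use two known inequalities. The information bound of Srinivas et al. (2010) states that
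$$\sum_{t\le T}\sigma_{t-1}^i(x_t,c_t)^2\le\frac{2\gamma_T^i}{\log(1+\sigma_f^{-2})}.$$
Lemma 3 of Kirschner & Krause (2018) states that adapted variables $S_t\in[0,B]$, with $B\ge1$, satisfy $\sum_t\mathbb E[S_t\mid\mathcal F_{t-1}]\le2\sum_tS_t+8B\log(6B/\delta')$ with probability at least $1-\delta'$.

Posterior variances decrease. By the selection rule, with probability at least $1-\delta/2$,
$$T\max_x\mathbb E_Pv_T(x,c)\le\sum_{t\le T}\mathbb E_Pv_{t-1}(x_t,c)\le\Gamma_T.$$
Let $\hat h_x$ be the profile computed from $\boldsymbol\mu_T$. By Assumption 1 and Jensen's inequality,
$$\|\hat h_x-h_x\|_\infty\le\max_{Q\in\mathcal U}\sqrt{\beta_T\,\mathbb E_Qv_T(x,c)}\le\sqrt{M\beta_T\Gamma_T/T}\le\varepsilon/8.$$
By Lemma 1, the output is an $\varepsilon$-frontier of $\boldsymbol f$. Every $\varepsilon/2$-frontier of $\boldsymbol f$ is a $3\varepsilon/4$-frontier of $\boldsymbol\mu_T$, which gives the size bound. $\square$

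### E.2 Proof of Proposition 1

Use the TV construction of Appendix A.1, with its separation parameter set to $16\varepsilon/\min(\rho/2,1)$. Enlarge the design space to
$$\mathcal X=\Big\{x\in[0,1]^N:\sum_ix_i=N/2\Big\},\qquad N\asymp\varepsilon^{-n/2}.$$
The losses in equation 3 are affine in $x$, and equation 4 still holds.

If $x$ $\varepsilon$-dominates a vertex $x'$, equation 4 gives $x_i\le1/8$ whenever $x_i'=0$. Hence $\|x-x'\|_1\le N/8$. The vertices dominated by one design thus lie in a Hamming ball of radius $N/4$, which has at most $2^{0.82N}$ points. There are at least $2^N/(N+1)$ vertices, so $\log\mathcal N_{\boldsymbol f}(\varepsilon)\gtrsim N$.

Use the kernel $\mathbf 1\{c=c'\}(1+x_cx'_c)/2$, with $x_0=0$. It has rank $O(N)$, so $\gamma_T^i=O(N\log T)$. Each objective has RKHS norm $O(\sqrt N)$, and $M\le N/w=\operatorname{poly}(1/\varepsilon)$. Theorem 2 now gives the polynomial evaluation bound. $\square$
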